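# Tight Bounds for Asynchronous Multi Agent Active Search

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi agent active search, $g$ agents look for $k$ targets among $n$ cells by measuring rectangular regions under noise of variance $\sigma^2$. No agent waits for another, and none knows what the others are currently measuring. For one target and exact observations, Ghods, Banerjee and Schneider bounded the regret of asynchronous Thompson sampling by about $n/2+2g$. In this paper, we show that the optimal regret, in the worst case over schedules, is

$$
\Theta\Big(n\sigma^2+g+\frac{g\log n}{\log(1+g)}+g\Big[\log^* n-\log^*\frac{g}{n\sigma^2}\Big]_+\Big)
$$

for all $n$, $g$ and $\sigma$ in any fixed dimension. The upper bound is attained by a decentralized Thompson sampling rule that does not know $g$. The lower bound holds even for a central planner. We also give matching bounds for recovering $k$ targets to fixed accuracy, and the sharp leading constant for noiseless search on a line. With exponential task durations, the optimal regret drops to $\Theta(n\sigma^2+g+\sqrt g\log n)$, and the same rule attains it.

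## 1 Introduction

A robot searching for survivors or gas leaks can view a large region coarsely or a small region accurately [2]. A team of robots faces a further difficulty. Each robot must choose its next region while its teammates' measurements are still running, so it always acts on stale information.

Ghods, Banerjee and Schneider [1] proposed Thompson sampling (TS) for this problem and gave two regret bounds. Both proofs concern one target and noiseless observations. Their Theorem 1 gives regret $O(\log n)$ for a single agent that senses blocks. Their Theorem 2 treats $g$ agents that sense single cells:

$$
\mathbb E[\mathrm{Reg}(T)]\le T_n-\frac{T_n(T_n+1)}{2n}+\frac{T_n(2g-1)}{n},\qquad T_n=\min\{T,n+g\}. \tag{1}
$$

These results leave open whether an uncoordinated team can keep the exponential gain of region sensing, what noise costs, and what happens with several targets. We answer all three questions.

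### 1.1 Contributions

- We introduce TPATS (Tiled Parallel Asynchronous Thompson Sampling). It needs no agent identities, clock, shared randomness, or knowledge of the team size or pending actions.
- We prove that its regret is optimal up to constants at every noise level (Theorem 2). In the setting of (1), it replaces $n/2+2g$ by $O(g+g\log n/\log(1+g))$.
- We determine, up to constants, how many tasks are needed to recover $k$ targets to fixed accuracy (Theorem 1).
- We show that random task durations can reduce the optimal regret by a factor polynomial in $g$, and that TPATS obtains this reduction without modification (Theorem 3).

### 1.2 Related Work

The closest work is [1]. Its successors, such as [3, 4], develop richer sensor models and planners. We know of no earlier matching bounds for the multi agent problem.

For one agent on a line, Ma, Garnett and Schneider [2] recover $k$ targets with $\tilde O(n\sigma^2+k^2)$ region measurements. The method of Malloy and Nowak [5] achieves exact recovery with $O(n\sigma^2\log(2k)+k\log(n/k))$ measurements. The $\Omega(n\sigma^2)$ barrier is due to Arias-Castro, Candès and Davenport [6].

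Our design borrows from noisy bisection [7]. Coarse search followed by refinement appears in [8], sensing a prefix of a block in [9], and drawing the bisection point from the posterior in [10]. These works treat a single searcher.

Two of our terms have centralized precedents. Noiseless binary search with a fixed delay is governed by Fibonacci-type recursions [11, 12], which give the order $g\log n/\log g$. Iterated logarithms govern the number of rounds needed to find the most biased coins with point queries [13, 14]. What is new here is the joint dependence on $n,k,g,\sigma$ under region sensing, and its attainment without rounds or coordination.

Parallel TS has been analyzed for Gaussian processes [15, 16]. Sequential TS is 2-competitive for mistakes when the arms are independent [17]. Neither setting covers sparse priors with overlapping regions. Our Step 3 uses the entropy budget of Russo and Van Roy [18], together with a new inequality, (8), that accounts for staleness.

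**Notation.** Logarithms are natural and $[x]_+=\max\{x,0\}$. We set $\log^*x=0$ for $x\le1$ and $\log^*x=1+\log^*(\log x)$ otherwise. Multiplying $x$ by a constant, or adding a constant to it, changes $\log^*x$ by $O(1)$.

## 2 Problem Formulation: Region Sensing with Asynchronous Agents

The environment is an $n_1\times\dots\times n_d$ grid with $n$ cells and longest side $n_1$. The signal $\boldsymbol\beta$ is the indicator vector of a set $S$ of $k$ targets, where $1\le k\le n/2$. The set $S$ is drawn from a known prior. Sensing a box $A$ means using the unit vector $\mathbf x=\mathbf 1_A/\sqrt{|A|}$ and observing

$$
y=\mathbf x^{\mathsf T}\boldsymbol\beta+\epsilon=\frac{|S\cap A|}{\sqrt{|A|}}+\epsilon,\qquad \epsilon\sim\mathcal N(0,\sigma^2).
$$

The noise is independent across tasks, and $\sigma\ge0$ is known.

**Multi Agent Setting.** All $g$ agents start at time zero. When an agent finishes a task, it shares the *result* $(A,y)$ and immediately starts another. Simultaneous completions are processed in a fixed order. Tasks are numbered by starting time, so task $t$ sees $[t-g]_+$ results.

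The task durations form the *schedule*. It is arbitrary, but independent of the targets, the noise and the agents' random choices.

We compare against *central planners*. A planner chooses each box as a function of the results so far, a random seed and the entire schedule. In particular, it knows all pending boxes.

**Objectives.** Let $m(i)$ be the posterior probability that cell $i$ holds a target when task $t$ starts. The recovery error is

$$
\mathrm{Err}(t)=\tfrac1k\,\mathbb E\|\boldsymbol\beta-m\|_2^2 .
$$

Thresholding $m$ at $1/2$ misclassifies at most $2k\,\mathrm{Err}(t)$ cells on average. For $k=1$ we also use the regret of [1],

$$
\mathrm{Reg}(T)=\sum_{t=1}^T\big(1-(\mathbf x_t^{\mathsf T}\boldsymbol\beta)^2\big).
$$

## 3 Our Proposed Algorithm: TPATS

### 3.1 Tiled Parallel Asynchronous Thompson Sampling

Set $L=\max\{1,\min\{n/k,\sigma^{-2}\}\}$. Starting from the whole grid, split any box with more than $L$ cells as evenly as possible across its longest side. Call the final boxes *tiles*. Each part of a split keeps at least a third of the cells, so there are at most $3n/L$ tiles.

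For a cell $i$ in a tile $B$ and $a=1,\dots,d$, define

$$
P_a(i)=\{j\in B:\ j_1=i_1,\dots,j_{a-1}=i_{a-1},\ j_a<i_a\}.
$$

These boxes, some possibly empty, partition the cells of $B$ that precede $i$ lexicographically.

> **Algorithm 1 (TPATS).** Whenever an agent is free:
>
> 1. *Posterior sampling.* Draw a cell $i$ with probability $m(i)/k$, and let $B$ be its tile.
> 2. *Design.* If $k=1$ and $m(i)>0.99$, choose $\{i\}$. We call this the *shortcut*. Otherwise choose uniformly from the list $B,\{i\},P_1(i),\dots,P_d(i)$, replacing an empty box by $\{i\}$.
> 3. Sense the chosen box and share the result.

### 3.2 Theoretical Bounds

Define

$$
R=n\sigma^2+g+\frac{g\log(n/k)}{\log(1+g/k)}+gD,\qquad D=\Big[\log^*\frac nk-\log^*\frac{g}{n\sigma^2}\Big]_+,
$$

with $D=0$ when $\sigma=0$. Our first theorem shows that $R$ is the number of tasks needed for recovery. Its proof is in Appendix A.

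**Theorem 1.**

(a) *For every $\varepsilon>0$ there is a constant $C_{d,\varepsilon}$ such that, for every prior and schedule, TPATS has $\mathrm{Err}(t)\le\varepsilon$ for all $t\ge C_{d,\varepsilon}R$.*

(b) *Suppose the prior is uniform, all durations lie in $[1,2]$, and either $d=1$ or $k\le\sqrt{n_1}$. There is a constant $c_d>0$ such that every central planner has $\mathrm{Err}(t)\ge1/20$ for all $t\le c_dR$.*

Next we turn to the regret studied in [1]. The following is our main result, with proof in Appendix B.

**Theorem 2.** *Let $k=1$. There are constants $C_d,c_d>0$ such that the following hold.*

(a) *For every prior, schedule and $T$, TPATS satisfies*
$$\mathbb E[\mathrm{Reg}(T)]\le C_d\min\{T,R\}.$$

(b) *For the uniform prior and any schedule with durations in $[1,2]$, every central planner satisfies*
$$\mathbb E[\mathrm{Reg}(T)]\ge c_d\min\{T,R\}.$$

(c) *Take $\sigma=0$, $d=1$ and the uniform prior. Let $g\to\infty$ and $\log n/\log g\to\infty$. On every schedule, TPATS satisfies*
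$$\mathbb E[\mathrm{Reg}(\infty)]\le(1+o(1))\frac{g\log n}{\log g}.$$
*With unit durations, every central planner has $\mathbb E[\mathrm{Reg}(\infty)]\ge(1-o(1))\,g\log n/\log g$.*

At $\sigma=0$, part (a) improves the dependence on $n$ in (1) from linear to logarithmic. Part (c) shows that, for large teams on a noiseless line with equal durations, coordination does not even improve the leading constant.

**Remark 1.** If $\sigma\ge1$, tiles are single cells. For $k=1$, TPATS is then exactly the TS algorithm with a 1-sparse prior from [1], and Theorem 2 determines the order of its regret. With $\sigma=1$ and unit durations, one agent has regret $\Theta(n)$, whereas $g=n$ agents have optimal regret $\Theta(n\log^*n)$. Thus no policy can retain the additive $O(g)$ cost of parallelism in (1) under noise.

The lower bounds above use durations of comparable length. If some tasks are very short, information can spread faster. The next theorem quantifies this, with proof in Appendix C.

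**Theorem 3.** *Let $k=1$ and let the durations be independent exponential variables with a common mean. With expectations also taken over the schedule, the bounds in Theorem 2(a) and (b) hold with $R$ replaced by*
$$R_{\exp}=n\sigma^2+g+\sqrt g\,\log n .$$

For $\sigma=0$ and $\log n\ge\sqrt g$, this is smaller than $R$ by a factor of order $\sqrt g/\log(1+g)$.

## 4 Conclusions

One posterior sampling rule matches the best central planner, up to constants, across noise levels, team sizes and two different kinds of schedule. Our results assume equal target amplitudes, known $k$ and $\sigma$, and exact posterior marginals. An update takes $O(n)$ time for $k=1$, and we make no efficiency claim for general $k$. Open questions include the optimal dependence on $\varepsilon$ in Theorem 1 and the correct rate for $k>\sqrt{n_1}$ when $d\ge2$.

## References

[1] R. Ghods, A. Banerjee, J. Schneider. Asynchronous multi agent active search. arXiv:2006.14718, 2020.

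[2] Y. Ma, R. Garnett, J. Schneider. Active search for sparse signals with region sensing. AAAI, 2017.

[3] N. Bakshi, T. Gupta, R. Ghods, J. Schneider. GUTS: Generalized uncertainty-aware Thompson sampling for multi-agent active search. ICRA, 2023.

[4] A. Banerjee, J. Schneider. Cost-aware diffusion active search. arXiv:2602.19538, 2026.

[5] M. Malloy, R. Nowak. Near-optimal adaptive compressed sensing. IEEE Trans. Inf. Theory, 2014.

[6] E. Arias-Castro, E. Candès, M. Davenport. On the fundamental limits of adaptive sensing. IEEE Trans. Inf. Theory, 2013.

[7] M. Horstein. Sequential transmission using noiseless feedback. IEEE Trans. Inf. Theory, 1963.

[8] Y. Kaspi, O. Shayevitz, T. Javidi. Searching with measurement dependent noise. arXiv:1611.08959, 2016.

[9] S.-E. Chiu, T. Javidi. Low complexity sequential search with size-dependent measurement noise. arXiv:2005.07814, 2020.

[10] S. Rodriguez, M. Ludkovski. Generalized probabilistic bisection for stochastic root-finding. arXiv:1711.00843, 2017.

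[11] A. Ambainis, S. Bloch, D. Schweizer. Delayed binary search, or playing twenty questions with a procrastinator. Algorithmica, 2002.

[12] F. Cicalese, U. Vaccaro. Coping with delays and time-outs in binary search procedures. ISAAC, 2000.

[13] A. Agarwal, S. Agarwal, S. Assadi, S. Khanna. Learning with limited rounds of adaptivity: Coin tossing, multi-armed bandits, and ranking from pairwise comparisons. COLT, 2017.

[14] T. Jin, J. Shi, X. Xiao, E. Chen. Efficient pure exploration in adaptive round model. NeurIPS, 2019.

[15] K. Kandasamy, A. Krishnamurthy, J. Schneider, B. Póczos. Parallelised Bayesian optimisation via Thompson sampling. AISTATS, 2018.

[16] S. Takeno, S. Iwazaki. Improved regret analysis for parallel Gaussian process bandit optimization. arXiv:2608.16492, 2026.

[17] M. Sellke, G. Valiant. Thompson sampling is 2-competitive for mistakes. arXiv:2607.12389, 2026.

[18] D. Russo, B. Van Roy. An information-theoretic analysis of Thompson sampling. JMLR, 2016.

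[19] R. Gallager. *Information Theory and Reliable Communication.* Wiley, 1968.

---

# Appendix

**Notation.** Unless stated otherwise, we condition on the schedule. Number the results $(A_v,y_v)$ in order of arrival, and let $\mathcal F_v$ be generated by the first $v$ of them. Write $m_v(i)=\mathbb P(i\in S\mid\mathcal F_v)$ and $m_v(B)=\sum_{i\in B}m_v(i)$.

Let $s(v)<v$ be the number of results available when the task producing result $v$ started. Under TPATS, that task's random choices affect no earlier result. Hence, given $S$ and $\mathcal F_{v-1}$, the box $A_v$ has a law $\pi_v$ determined by $m_{s(v)}$ alone.

A *window* is an interval $(u,u']$ of result indices. A result $v$ in it is *fresh* if $s(v)\ge u$. An *$M$-window* is the shortest window with a given left end that contains $M$ fresh results. Only $g-1$ other tasks are running when result $u$ arrives, so

$$
\text{an $M$-window has length at most } M+g-1. \tag{2}
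$$

Let $\theta$ be a uniformly random element of $S$, used only in the analysis. Let $B^*$ be its tile, and $J$ its lexicographic rank among the targets in that tile. Then $\mathbb P(\theta=i\mid\mathcal F_v)=m_v(i)/k$. Define

$$
q_v(B,j)=\mathbb P(|S\cap B|\ge j\mid\mathcal F_v),\qquad \ell_v=\mathbb E[1-m_v(\theta)]=\tfrac1k\mathbb E\|\boldsymbol\beta-m_v\|_2^2 .
$$

The sequence $\ell_v$ is nonincreasing, and $\mathrm{Err}(t)=\ell_{[t-g]_+}$.

Finally, set $\kappa=1/(d+2)$ and $\gamma=1/(9\max\{1,\sigma^2\})$. For every box $A$ inside a tile, the definition of $L$ and the inequality $1-e^{-x}\ge x/(1+x)$ give

$$
e^{-1/(8|A|\sigma^2)}\le1-\gamma,\qquad \frac{n}{L\gamma}=9\max\{k,n\sigma^2\}. \tag{3}
$$

The exponential is read as zero when $\sigma=0$.

## A Proof for Theorem 1

### Upper Bound

We analyze the algorithm with the shortcut disabled. This is TPATS itself when $k\ge2$, and Appendix B completes the case $k=1$. Fix $\delta\in(0,1/2]$. Implicit constants depend only on $d$ and $\delta$.

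We use three lemmas, proved in A.1–A.3.

**Lemma 1.** *Let $A$ be a box inside a tile, let $j\ge1$, and put $V=\mathbf 1\{|S\cap A|<j\}$. Let $U$ be a function of $S$ that is zero when $V=1$ and at least one otherwise. Put*
$$U_v=\mathbb E[U\mid\mathcal F_v],\qquad V_v=\mathbb E[V\mid\mathcal F_v],\qquad \Lambda_v(A)=2\gamma\sum_{w\le v}\pi_w(A).$$
*With or without the shortcut, $(U_vV_ve^{\Lambda_v(A)})^{1/2}$ is a supermartingale. If $U_0>0$, then under the measure with density $U/U_0$, with probability at least $1-\delta$,*
$$U_v\ge\phi\big(\delta^2U_0e^{\Lambda_v(A)}\big)\quad\text{for all }v,\qquad\text{where }\phi(x)=\frac{x}{1+x}.$$

For a discrete random variable $Z$, let $\Gamma(Z)$ be the probability that two independent copies of $Z$ differ.

**Lemma 2.** *For any law of $S$, an observation $y$ of a box $A$ inside a tile satisfies $I(S;y)\ge\gamma\,\Gamma(|S\cap A|)$.*

**Lemma 3.** *For any law of $S$, define $m$ and $q$ from that law, and put $f(i)=\Gamma(\beta_i)+\sum_{a=1}^d\Gamma(|S\cap P_a(i)|)$. Then*
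$$\mathbb P\big(f(\theta)<\delta,\ m(\theta)\le1-\delta,\ q(B^*,J)\ge\tfrac12\big)\le6\delta .$$

We now construct a sequence of consecutive windows, called an *epoch*, after which $\ell_v\le12\delta$. The algorithm does not know these windows.

**Step 1: Finding the tile.** Write $\Lambda_v=\Lambda_v(B^*)$ and $b=\delta^3kL/(3n)<1$. There are at most $3n/L$ tiles, so $m_0(B^*)\ge\delta kL/(3n)$ with probability at least $1-\delta$.

Conditioning on $B^*=B$ weights the law of the process by $U/U_0$, where $U=|S\cap B|$. By Lemma 1 with $j=1$, with probability at least $1-2\delta$,

$$
m_v(B^*)\ge\tfrac12\min\{1,be^{\Lambda_v}\}\quad\text{for all }v. \tag{4}
$$

Work on this event. We have $\pi_w(B)\ge\kappa\,m_{s(w)}(B)/k$. Hence, if a window starts with $\Lambda_u\ge\xi$, each of its fresh results increases $\Lambda$ by at least

$$
\frac{\gamma\kappa}{k}\min\{1,be^{\xi}\}. \tag{5}
$$

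Put $Q=k/(\gamma\kappa b)$, which is $\Theta(k+n\sigma^2)$ by (3). Define

$$
\xi_0=0,\qquad \xi_1=1+g/Q,\qquad \xi_{r+1}=\xi_r+e^{\xi_r/2}\quad(r\ge1).
$$

Let $r_1$ be the first index with $\xi_{r_1}\ge\log(1/b)$. For $r=1,\dots,r_1$, take an $M_r$-window with

$$
M_r=\big\lceil Q(\xi_r-\xi_{r-1})e^{-\xi_{r-1}}\big\rceil .
$$

By (5) and induction, $\Lambda\ge\xi_r$ after window $r$. Since $\xi_r\ge r$,

$$
M_1\le Q+g+1,\qquad M_{r+1}\le Qe^{-r/2}+1\quad(r\ge1),\qquad r_1=O(\log(n/k)). \tag{6}
$$

We also claim that $r_1=O(1+D)$. Since $e^{x/2}\ge x$, we have $\xi_{r+2}\ge e^{\xi_r}$ for $r\ge1$. Therefore

$$
r_1\le3+2[\log^*(1/b)-\log^*\xi_1]_+ .
$$

If $n\sigma^2\le k$, then $L=n/k$ and $1/b=O(1)$. Otherwise $1/b=O(n/k)$ and $\xi_1=\Omega(g/(n\sigma^2))$. The claim follows in both cases.

**Step 2: Confirming the tile.** Take one $M'$-window, where

$$
M'=\Big\lceil\frac{k}{\gamma\kappa}\log\frac{n}{k\delta^4}\Big\rceil=O\big(k\log(n/k)+n\sigma^2\big).
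$$

The last estimate uses $k\log(n/k)\le n$. On the event (4), bound (5) gives $\Lambda_v\ge\log(n/(k\delta^4))$ from the end of this window onward.

There are $n$ pairs $(B,j)$ with $1\le j\le|B|$, and $(B^*,J)$ equals such a pair with probability $q_0(B,j)/k$. Thus $q_0(B^*,J)\ge\delta k/n$ with probability at least $1-\delta$.

Conditioning on $(B^*,J)=(B,j)$ weights the law by $U/U_0$, where now $U=\mathbf 1\{|S\cap B|\ge j\}$. Apply Lemma 1 again and use $\phi(1/\delta)\ge1-\delta$. From the end of this window onward,

$$
\mathbb P\big(q_v(B^*,J)<1-\delta\big)\le4\delta. \tag{7}
$$

If $\sigma>1$, tiles are cells and $q_v(B^*,J)=m_v(\theta)$. Then $\ell_v\le5\delta$, and we end the epoch. Otherwise $\gamma=1/9$, and we continue.

**Step 3: Finding the cell.** Define

$$
G_v=\mathbb E\log m_v(\theta)=\log k-H(\theta\mid\mathcal F_v),\qquad I_v=I(S;A_v,y_v\mid\mathcal F_{v-1}).
$$

The sequence $G_v$ is nondecreasing and lies in $[-\log(n/k),0]$. By the chain rule, $\sum_vI_v\le\log\binom nk\le k\log(en/k)$.

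We claim that for every $v$ and every $\lambda>1$,

$$
\mathbb P\big(m_{v-1}(\theta)\le1-\delta\big)\le6\delta+\mathbb P\big(q_{v-1}(B^*,J)<\tfrac12\big)+\frac{G_{v-1}-G_{s(v)}}{\lambda-1}+\frac{e^\lambda I_v}{\gamma\kappa\delta}. \tag{8}
$$

Informally, either the team learned much while the task was running, or the task is still informative when it finishes.

To prove (8), let $X=\log\big(m_{v-1}(\theta)/m_{s(v)}(\theta)\big)$. Let $f$ be as in Lemma 3 for the posterior given $\mathcal F_{v-1}$. Summing over the conditional law of $\theta$ gives

$$
\mathbb Ee^{-X}\le1,\qquad \mathbb E[e^{-X}f(\theta)]\le\mathbb E\sum_i\frac{m_{s(v)}(i)}{k}f(i)\le\frac{I_v}{\gamma\kappa}.
$$

The last step applies Lemma 2 to each box in the algorithm's list.

The variable $X+e^{-X}-1$ is nonnegative and has mean at most $G_{v-1}-G_{s(v)}$. It exceeds $\lambda-1$ when $X>\lambda$. Two applications of Markov's inequality give

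$$
\mathbb P(f(\theta)\ge\delta)\le\mathbb P(X>\lambda)+\frac{e^\lambda}{\delta}\mathbb E[e^{-X}f(\theta)]\le\frac{G_{v-1}-G_{s(v)}}{\lambda-1}+\frac{e^\lambda I_v}{\gamma\kappa\delta}.
$$

Together with Lemma 3, this proves (8).

Now fix an integer $M\ge k$ and take $r_3$ consecutive $M$-windows, ending at index $\bar v$. For a fresh result $v$ in $(u,u']$, we have $G_{v-1}-G_{s(v)}\le G_{u'}-G_u$ and

$$
\ell_{\bar v}\le\ell_{v-1}\le\delta+\mathbb P\big(m_{v-1}(\theta)\le1-\delta\big).
$$

Averaging (8) over the $r_3M$ fresh results and using (7), we obtain

$$
\ell_{\bar v}\le11\delta+\frac1{r_3}\Big(\frac{\log(n/k)}{\lambda-1}+\frac{9e^\lambda k\log(en/k)}{\kappa\delta M}\Big).
$$

Choose $\lambda=2+\frac12\log(M/k)$. Then $e^\lambda k/M\le e^2/(\lambda-1)$ and $\lambda-1\ge\frac12\log(1+M/k)$. Hence $\ell_{\bar v}\le12\delta$ for some

$$
r_3=O\Big(1+\frac{\log(n/k)}{\log(1+M/k)}\Big). \tag{9}
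$$

**Length of an epoch.** Take $M=\max\{k,g\}$, and note that $k\log(n/k)\le g\log(n/k)/\log(1+g/k)$. By (2), the three steps have lengths $O(Q+g+gD)$, $O(M'+g)$ and $O(Mr_3)$. Each of these is $O(R)$. Choosing $12\delta\le\varepsilon$ proves part (a) for $k\ge2$.

The argument allowed any prior, and it used the form of $\pi_v$ only for fresh results. It therefore also applies, conditionally on $\mathcal F_u$, to an epoch starting at any index $u$, provided that tasks with $s(v)\ge u$ do not use the shortcut.

### Lower Bound

Fix the planner's seed. The assumptions imply $n_1\ge2k$. Cut $k$ disjoint slabs $\mathcal C_1,\dots,\mathcal C_k$ of width $n'=\lfloor n_1/k\rfloor\ge2$ along the first axis. Each has $h=n'n/n_1$ cells, where $h\ge2$ and $2n/3\le kh\le n$.

Since $n-k\ge k(h-1)$, a given slab contains exactly one target with probability

$$
\frac{hk}{n}\prod_{i=1}^{k-1}\Big(1-\frac{h-1}{n-i}\Big)\ge\frac23\cdot\frac1e>\frac15 .
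$$

Choose $j$ uniformly from $\{1,\dots,k\}$, and let $\bar{\mathbb P}$ be the law conditioned on $\mathcal C_j$ containing exactly one target. For nonnegative random variables $Y_1,\dots,Y_k$ and a constant $y$,

$$
Y_1+\dots+Y_k\le y\quad\Longrightarrow\quad\bar{\mathbb E}Y_j\le5y/k. \tag{10}
$$

In this part, $\theta$ denotes the target in $\mathcal C_j$. Reveal $j$ and all targets outside $\mathcal C_j$. Given these, $\theta$ is uniform in the slab.

Call a collection of results *insufficient* if no estimator using it and the revealed data finds $\theta$ with $\bar{\mathbb P}$-probability above $3/4$. If $\theta$ has posterior $p$, its indicator vector has minimum squared error $1-\sum_ip_i^2\ge1-\max_ip_i$. Summing over slabs, we get $\mathrm{Err}(t)\ge\frac15\cdot\frac14$ whenever the results seen by task $t$ are insufficient.

Let *round* $r$ consist of the tasks starting in the time interval $[r-1,r)$. It has at most $g$ tasks, and their boxes depend only on earlier rounds. The first $r+1$ rounds contain at least $g(r+1)/2$ tasks. So if the first $\lfloor x\rfloor$ rounds are insufficient, the error bound holds for all $t\le gx/2$.

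We treat the four terms of $R$ separately.

**The term $g$.** The first $g$ tasks see no results, and $1/h\le1/2$.

**The term $n\sigma^2$.** Assume $\sigma>0$. Given the revealed data, let $\mathbb P_i$ be the law of the results when $\theta=i$, and $\mathbb P_\varnothing$ their law when the slab is empty. Say that action $\mathbf x$ gives *energy* $x_i^2/\sigma^2$ to cell $i$.

Truncate the sequence of results just before the slab's total energy would exceed $h/16$. Each box is determined by earlier results, so the chain rule gives $\sum_i\mathrm{KL}(\mathbb P_\varnothing\|\mathbb P_i)\le h/32$ for the truncated sequence. By Pinsker's and Jensen's inequalities, an estimator based on it succeeds with probability at most $1/h+1/8$.

By (10) and Markov's inequality, truncation affects the first $t$ results with probability at most $80t/(kh\sigma^2)\le120t/(n\sigma^2)$. These results are therefore insufficient when $t\le n\sigma^2/960$. This argument and the previous one apply to every schedule.

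**The logarithmic term.** Also reveal the noise variables and all coordinates of $\theta$ except the first. That coordinate remains uniform on $n'$ values.

The boxes of a round have at most $2g$ faces orthogonal to the first axis. If $Y_j$ of them lie strictly inside $\mathcal C_j$, the round has at most $1+Y_j$ possible outcomes, given the earlier rounds. By (10) and Jensen's inequality, its conditional entropy is at most

$$
\log(1+10g/k)\le10\log(1+g/k).
$$

By Fano's inequality, success probability above $3/4$ requires mutual information greater than

$$
\tfrac34\log\frac{3n'}{4}+\tfrac14\log\frac{n'}{4(n'-1)}\ \ge\ \tfrac16\log n' .
$$

So $r$ rounds are insufficient if $r\le\log n'/(60\log(1+g/k))$. Under our assumptions, $\log n'\ge\frac12\log(n_1/k)\ge\frac1{4d}\log(n/k)$, which gives the required term.

**The term $gD$.** Assume $\sigma>0$, and reveal only $j$ and the outside targets. Let $Z_r(i)=d\mathbb P_i/d\mathbb P_\varnothing$ on the first $r$ rounds. For any set $F\subseteq\mathcal C_j$ determined by these rounds and the revealed data, a change of measure gives

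$$
|F|\le z\text{ always}\quad\Longrightarrow\quad\bar{\mathbb P}\big(\theta\in F,\ Z_r(\theta)\le N\big)\le Nz/h. \tag{11}
$$

Set $N_0=100+2g/(n\sigma^2)$ and $N_{r+1}=\exp(N_r^5)$. Fix $r$, write $N=N_r$, and let $\mathcal E_i$ be the energy given to cell $i$ in round $r+1$. Each of the following events has probability at most $1/N$.

1. The slab's energy in this round exceeds $5hN^2$. Indeed, its mean is at most $5g/(k\sigma^2)\le5hN$ by (10).
2. The first event fails, $Z_r(\theta)\le N$, and $\mathcal E_\theta>5N^4$. When the first event fails, at most $h/N^2$ cells of the slab receive this much energy, so (11) applies.
3. The ratio $Z_{r+1}(\theta)/Z_r(\theta)$ exceeds $Ne^{\mathcal E_\theta}$. Given $\theta$ and the past, its logarithm has law $\mathcal N(\mathcal E_\theta/2,\mathcal E_\theta)$, so the ratio has mean $e^{\mathcal E_\theta}$.

Outside these events, $Z_r(\theta)\le N_r$ implies $Z_{r+1}(\theta)\le N^2e^{5N^4}\le N_{r+1}$. Since $Z_0=1$,

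$$
\bar{\mathbb P}\big(Z_r(\theta)>N_r\big)\le3\sum_{l\ge0}N_l^{-1}\le0.04 .
$$

By (11) with $z=1$, any estimator after $r$ rounds succeeds with probability at most $0.04+N_r/h$.

Finally, $\log^*N_{r+1}\le\log^*N_r+2$. Thus $N_r\le h/2$, and $r$ rounds are insufficient, whenever $2r<\log^*(h/2)-\log^*N_0$. This covers all $t\le g(D/4-O(1))$.

The largest of the four ranges is at least $c_dR$, which proves part (b). ∎

### A.1 Proof for Lemma 1

Condition on $\mathcal F_{v-1}$ and $A_v$. If $U_{v-1}V_{v-1}=0$, the product stays zero. Otherwise let $p$, $p_U$ and $p_V$ be the densities of $y_v$ under the posterior and under its normalized weightings by $U$ and $V$. For $\sigma=0$, use counting measure.

Bayes' rule gives $U_v=U_{v-1}p_U(y_v)/p(y_v)$, and likewise for $V$. The conditional mean of $\sqrt{U_vV_v}$ is therefore

$$
\sqrt{U_{v-1}V_{v-1}}\int\sqrt{p_Up_V}.
$$

The integral is always at most one. Suppose now that $A_v=A$. If $\sigma=0$, the integral is zero. If $\sigma>0$, put $\mu=|A|^{-1/2}$ and

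$$
\psi(y)=\exp\Big(\frac{\mu\,(y-(j-\frac12)\mu)}{2\sigma^2}\Big).
$$

The density $p_U$ is a mixture of Gaussians with means at least $j\mu$, and $p_V$ is a mixture with means at most $(j-1)\mu$. Hence both $\int p_U/\psi$ and $\int p_V\psi$ are at most $e^{-\mu^2/(8\sigma^2)}$. Cauchy–Schwarz and (3) give $\int\sqrt{p_Up_V}\le1-\gamma$.

Averaging over $A_v$ gives a factor of at most $1-\gamma\pi_v(A)\le e^{-\gamma\pi_v(A)}$. This proves the supermartingale property.

Let $\tau$ be the first $v$ with $U_v<\delta^2U_0e^{\Lambda_v(A)}V_v$. By optional stopping,

$$
\mathbb E[U\mathbf 1_{\tau<\infty}]=\mathbb E[U_\tau\mathbf 1_{\tau<\infty}]\le\delta\sqrt{U_0}\;\mathbb E\big[(U_\tau V_\tau e^{\Lambda_\tau(A)})^{1/2}\mathbf 1_{\tau<\infty}\big]\le\delta U_0 .
$$

On $\{\tau=\infty\}$, substitute $V_v\ge1-U_v$ and solve for $U_v$. ∎

### A.2 Proof for Lemma 2

This is the classical cutoff-rate bound [19]. Let $Z=|S\cap A|$, let $p_z$ be the density of $y$ given $Z=z$, and let $p$ be its marginal density. Put $\eta=\sum_z\mathbb P(Z=z)\sqrt{p_z}$. By Jensen's inequality and Cauchy–Schwarz,

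$$
I(S;y)=-2\,\mathbb E\log\sqrt{p(y)/p_Z(y)}\ge-2\log\int\eta\sqrt p\ge-\log\int\eta^2 .
$$

For $z\ne z'$, we have $\int\sqrt{p_zp_{z'}}=e^{-(z-z')^2/(8|A|\sigma^2)}\le1-\gamma$. Thus $\int\eta^2\le1-\gamma\Gamma(Z)$, and the claim follows. ∎

### A.3 Proof for Lemma 3

Call a cell *bad* if $f(i)<\delta$ and $m(i)\le1-\delta$. Since $\Gamma(\beta_i)\ge\min\{m(i),1-m(i)\}$, a bad cell has $m(i)<\delta$.

Fix a pair $(B,j)$. Let $\nu(i)\le m(i)$ be the probability that $i$ is the $j$th target in $B$. Then $F(i)=\sum_{i'\in B,\,i'<i}\nu(i')$ is the probability that at least $j$ targets of $B$ precede $i$.

Two copies of $S$ that disagree about this event must differ in some count $|S\cap P_a(i)|$. Hence $2F(i)(1-F(i))\le f(i)$, so a bad cell has either $F(i)<\delta$ or $F(i)>1-\delta$.

If $i$ is the last bad cell of the first kind, all such cells have total $\nu$-mass at most $F(i)+\nu(i)<2\delta$. If $i$ is the first bad cell of the second kind, all such cells have total mass at most $1-F(i)<\delta$. Therefore

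$$
\mathbb P\big(\theta\text{ is bad},\ (B^*,J)=(B,j)\big)\le3\delta/k .
$$

Since $\sum_{B,j}q(B,j)=k$, at most $2k$ pairs have $q(B,j)\ge1/2$. Summing over them proves the lemma. ∎

## B Proof for Theorem 2

### Upper Bound

Let $k=1$, restore the shortcut, and fix $\delta=10^{-5}$. Define

$$
\Phi_v=\sqrt{1-\max_im_v(i)} .
$$

This is a concave function of the posterior, so it is a supermartingale. We claim that every epoch $(u,u']$ satisfies

$$
\mathbb E[\Phi_{u'}\mid\mathcal F_u]\le\tfrac34\Phi_u. \tag{12}
$$

In both cases below we condition on $\mathcal F_u$.

*Case 1: $\Phi_u\ge0.2$.* Let $\tau$ be the first $v\ge u$ with $\Phi_v<0.1$. Up to result $\tau$, the process agrees with one in which tasks with $s(v)\ge u$ never use the shortcut. For that process, Appendix A gives

$$
\mathbb E\Phi_{u'}^2\le\mathbb E\Big[1-\sum_im_{u'}(i)^2\Big]\le12\delta .
$$

Thus $\mathbb P(\tau>u')\le1200\delta$ in both processes. Optional stopping for the actual process gives $\mathbb E\Phi_{u'}\le0.1+1200\delta<0.15$, which proves (12).

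*Case 2: $\Phi_u<0.2$.* Let $i_0$ maximize $m_u$. Apply the maximal inequality to the martingale $1-m_v(i_0)$. The probability that $m_v(i_0)<1/2$ for some $v\ge u$ is at most $2\Phi_u^2\le0.4\Phi_u$.

Outside this event, every fresh result has $\pi_v(\{i_0\})\ge\kappa/2$. Counting $\Lambda$ from index $u$, the window in Step 2 then gives $\Lambda_{u'}(\{i_0\})\ge\gamma\kappa M'\ge\log\delta^{-4}$. With $U=\beta_{i_0}$ and $V=1-U$, it follows that

$$
\Phi_{u'}\le\sqrt2\,\delta^2\big(U_{u'}V_{u'}e^{\Lambda_{u'}(\{i_0\})}\big)^{1/2}.
$$

Lemma 1 now yields $\mathbb E\Phi_{u'}\le(0.4+\sqrt2\delta^2)\Phi_u$, which again proves (12).

Divide the results into consecutive epochs of lengths $W_0,W_1,\dots$, each at most $CR$ for a constant $C=C(d)$. Then

$$
\mathbb E\Phi_v\le(3/4)^{\lfloor v/(CR)\rfloor}. \tag{13}
$$

Since $\ell_v\le2\,\mathbb E\Phi_v$, this completes Theorem 1(a) for $k=1$.

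A task that starts with $v$ results has conditional expected regret at most $10\Phi_v$. This is trivial if $\Phi_v\ge0.1$. Otherwise the shortcut earns expected reward at least $(\max_im_v(i))^2\ge1-2\Phi_v^2$. Therefore

$$
\mathbb E[\mathrm{Reg}(\infty)]\le g+10\sum_{v\ge0}\mathbb E\Phi_v\le g+10\sum_{j\ge0}(3/4)^jW_j. \tag{14}
$$

The right side is $O(R)$. Together with $\mathrm{Reg}(T)\le T$, this proves part (a).

### Lower Bound

Since $\|\mathbf x_t\|_2=1$, the expected reward of task $t$ is at most

$$
\mathbb E\max_im(i)\le\Big(\mathbb E\sum_im(i)^2\Big)^{1/2}=\sqrt{1-\mathrm{Err}(t)}\le1-\tfrac12\mathrm{Err}(t).
$$

By Theorem 1(b) and its proof, each task $t\le\max\{g,c_dR\}$ has expected regret at least $1/40$. Summing proves part (b).

### Sharp Constant

In part (c) there is one tile, so $q_v(B^*,J)=1$. The posterior is always uniform on a set of cells. The shortcut is thus used only after the target is known, and it does not affect the process $(m_v)$.

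Put $\alpha_v=\mathbb P(m_v(\theta)<1)=\mathbb P(m_v(\theta)\le1/2)$. Then

$$
\mathbb E[\mathrm{Reg}(\infty)]\le g+\sum_{v\ge0}\alpha_v,\qquad \alpha_v\le\sqrt2\,\mathbb E\Phi_v .
$$

Fix $z>0$, and sum (8) over $v\le\lceil zR\rceil$ with any fixed $\delta\le1/2$. An increment $G_w-G_{w-1}$ appears only for those $v$ with $s(v)<w<v$. There are at most $g-1$ of them. Hence

$$
\sum_{v<\lceil zR\rceil}\alpha_v\le6\delta\lceil zR\rceil+\frac{(g-1)\log n}{\lambda-1}+\frac{27e^\lambda\log n}{\delta}.
$$

Choose $e^\lambda=g/\log^2g$. In the stated limit, $R\sim g\log n/\log g$ and $g=o(R)$, so the right side is $(1+6\delta z+o(1))R$.

By (13), the remaining terms sum to at most $C'e^{-z/C'}R$ for an absolute constant $C'$. Letting $\delta\to0$ and then $z\to\infty$ proves the upper bound.

For the lower bound, fix the planner's seed. With unit durations, each round has $g$ tasks, and the first $r$ rounds have at most $(2g+1)^r$ possible outcomes. Each outcome fixes the unit vector used by a given task in round $r+1$. That task's expected reward is therefore at most $(2g+1)^r/n$. Thus

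$$
\mathbb E[\mathrm{Reg}(\infty)]\ge g\sum_{r\ge0}\Big[1-\frac{(2g+1)^r}{n}\Big]_+\ge g\Big(\frac{\log n}{\log(2g+1)}-2\Big).
$$

This proves part (c). ∎

## C Proof for Theorem 3

Expectations now include the schedule. By memorylessness, the agents delivering successive results are independent and uniform on $\{1,\dots,g\}$.

### Upper Bound

We first bound the expected length of an $M$-window, given the schedule up to its left end. Call a result a *repeat* if its agent has already reported since that left end. Every repeat is fresh.

Let $Y$ count the distinct agents that have reported. The next result is a repeat with probability $Y/g$. Otherwise $\binom Y2$ increases by $Y$. Hence $\binom Y2-g\cdot(\text{number of repeats})$ is a supermartingale.

Stop at the $M$th repeat, which occurs after $M+Y\le M+g$ results. Then $\mathbb E\binom Y2\le gM$, so the window's expected length is at most

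$$
M+1+\sqrt{2gM}.
$$

Build epochs as in Appendix A, but take $M=1$ in Step 3. By (6) and (9), the three steps have expected lengths

$$
O(Q+g+\sqrt g\log n),\qquad O(M'+g),\qquad O(\sqrt g\log n).
$$

Thus $\mathbb EW_j=O(R_{\exp})$ for every $j$. The epochs depend only on the schedule, so (12) and (14) hold conditionally on it. Averaging (14) proves the upper bound.

### Lower Bound

The terms $g$ and $n\sigma^2$ follow from the earlier lower bounds, whose proofs for these terms hold on every schedule. For the last term, fix the planner's seed, the noise variables, and all coordinates of the target except the first. As in noiseless delayed search [11, 12], we count intervals by a recursion:

$$
K_0=1,\qquad K_v=K_{v-1}+2K_{s(v)} .
$$

As a function of the first coordinate, the first $v$ results are constant on each part of a partition into at most $K_v$ intervals. This follows by induction. The box $A_v$ is fixed on each interval of stage $s(v)$, so it adds at most two breakpoints there. Consequently, task $g+v$ has expected reward at most $\mathbb EK_v/n_1$.

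Consider the $g$ tasks running after result $v$ arrives and its agent restarts. Let $\bar K_v$ be the average of $K_s$ over these tasks, where $s$ is the number of results that the task saw. Then $\bar K_0=1$. Given the first $v-1$ arrivals, the mean of $K_v$ is $K_{v-1}+2\bar K_{v-1}$. Also,

$$
\bar K_v-\bar K_{v-1}=\frac{K_v-K_{s(v)}}{g}\le\frac{2K_{v-1}}{g}.
$$

So the mean of $K_v+\sqrt g\,\bar K_v$ grows by a factor of at most $1+2/\sqrt g$ per result. This gives

$$
\mathbb EK_v\le2\sqrt g\,e^{2v/\sqrt g}.
$$

The first $g$ tasks have expected reward $1/n\le1/2$. It follows that every task with

$$
t\le g+\frac{\sqrt g}{2}\log\frac{n_1}{4\sqrt g}
$$

has expected regret at least $1/2$. Since $\log(4\sqrt g)\le2\sqrt g$, this range contains all $t\le\frac{\sqrt g}{2}\log n_1$. Finally, $\log n_1\ge\frac1d\log n$, which completes the proof. ∎
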